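# Overlapping Type-II Control Barrier Functions: Sharp Helly Numbers for Safety and, with Definable Data, for Stall-Free Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaw Cortez, Tan and Dimarogonas introduced Type-II zeroing control barrier functions (ZCBFs) and combined them when their boundary layers are disjoint. We allow arbitrary overlaps and do not assume strict feasibility. For $m$ inputs in a convex set, a locally Lipschitz feedback satisfying all Type-II inequalities exists if and only if one exists near the overlap of each group of at most $2^m$ constraints. For a closed input set and semialgebraic (more generally, o-minimal) data, we prove a counterpart for LaSalle's condition. If each group of at most $2^m+1$ constraints has such a feedback under which its violated barriers strictly increase, then so does the whole family, with time-periodic feedback allowed. The safe set is then robustly asymptotically stable, provided its boundary layer is compact. Both numbers are optimal for every $m$.

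## I. Introduction

A ZCBF turns a state constraint into an affine inequality on the input [2]. The Type-II ZCBFs of Shaw Cortez, Tan and Dimarogonas [1] impose this inequality only near the boundary, and let the derivative of the barrier vanish outside the safe set. Asymptotic stability then follows from LaSalle's principle [1, Thm. 1]. Several such barriers can be enforced by one locally Lipschitz, input-constrained controller if their boundary layers are disjoint [1, Thm. 3]. The overlapping case is left open there.

Other work on multiple barriers treats pointwise compatibility [3], [4], the construction of viable intersections [5], and the regularity of optimization-based feedback [6], [7]. The recent universal formulas of [8] require the inequalities to be strictly compatible. This is typically false for Type-II barriers. For instance, no input increases the barrier of a unicycle to first order when its heading is tangent to the obstacle. Without strictness, pointwise compatibility does not even guarantee a continuous safe feedback. Moreover, blending controllers changes their trajectories, so LaSalle's condition need not survive. Certificates for the time spent near a non-strict barrier are studied in [9]. We know of no earlier result that derives LaSalle's condition for a general overlapping family from designs for subfamilies of bounded size.

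We determine how many constraints must be designed together. The answer depends only on the number $m$ of inputs, which range over a convex set.

1. Groups of $2^m$ constraints decide whether a common Type-II controller exists (Theorem 1).
2. Our main result, Theorem 2, assumes definable data and a closed input set. After an arbitrarily small periodic correction outside the safe set, a violated barrier can remain constant only where it already does so for a group of at most $2^m+1$ constraints. For a compact layer, LaSalle's condition needs to be checked only there.
3. Neither number can be lowered (Theorem 3). Time dependence can be unavoidable, and the property of merely *eventual* recovery has no such number.

Theorem 1 is a short consequence of the Lipschitz selection theorem of Fefferman and Shvartsman [10]. The optimality of $2^m$ for that selection problem is due to Shvartsman [11]. Our examples realize the obstruction by polynomial barriers and exclude all continuous feedback. Perturbing a system with a weak Lyapunov function goes back to Jurdjevic and Quinn [12], and generic time-varying perturbations were used for stabilization by Coron [13]. Here the perturbation must preserve several degenerate inequalities, and the controllers are only Lipschitz. We handle this with Utkin's equivalent control [14] and a dimension count. Theorems 1 and 2 are existence results. For the unicycle we give a closed-form law.

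*Notation:* $L_fh=\nabla h^\top f$ and $L_gh=\nabla h^\top g$. Convex and affine hulls are written $\operatorname{conv}$ and $\operatorname{aff}$, and $\mathcal N=\{1,\dots,N\}$. Time intervals have positive length.

## II. Background

### A. Type-II Zeroing Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U,\tag{1}$$
where $f,g$ are locally Lipschitz on an open set $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ is nonempty and convex. Some coordinates may be angles. Given $C^1$ functions $h_i$ and widths $a_i,b_i>0$ for $i\in\mathcal N$, put
$$v_i=\frac{\max\{0,-h_i\}}{b_i},\quad V=\max_i v_i,\quad \mathcal C=\{V=0\},\quad \mathcal D=\{V<1\}.$$
Thus $\mathcal C$ is the safe set, and *safety* means that solutions starting in $\mathcal C$ stay there while they exist. Define the active indices, the overlap of a group $I\subset\mathcal N$, and the boundary layer by
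$$I(x)=\{i:h_i(x)\le0\},\quad \mathcal O^I=\{x\in\mathcal D:I\subset I(x)\},\quad \Lambda=\{x:V(x)\le1,\ I(x)\ne\emptyset\}.$$

**Definition 1.** An *$I$-controller* on an open set $W\subset\mathcal D$ is a locally Lipschitz map $u:\mathbb R\times W\to\mathcal U$, $1$-periodic in $t$, such that
$$L_fh_i(x)+L_gh_i(x)u(t,x)\ge0\quad\text{for all } i\in I\cap I(x).\tag{2}$$
It is *static* if it does not depend on $t$. A *local design* for $I$ is an $I$-controller on a neighborhood of $\mathcal O^I$. Nothing is required if $\mathcal O^I=\emptyset$. A *joint controller* is an $\mathcal N$-controller on $\mathcal D$.

Freezing $t$ gives a static $I$-controller. Convex combinations of $I$-controllers with locally Lipschitz, $1$-periodic weights are $I$-controllers.

In [1], each $h_i$ comes with a controller satisfying $\dot h_i\ge-\alpha_i(h_i)$ on $\mathcal A^i=\{-b_i\le h_i\le a_i\}$. For robustness, it is assumed there that $\alpha_i\le0$ on $(-\infty,0]$. Such a controller is a local design for $\{i\}$. If the $\mathcal A^i$ are disjoint, no larger group has a nonempty overlap. If they are compact, so is $\Lambda$.

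### B. Lipschitz Selections and Definable Sets

**Theorem A** (Fefferman–Shvartsman [10, Thm. 1.2]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^k$ to each point of a pseudometric space. Suppose that every restriction of $F$ to at most $2^k$ points has an $L$-Lipschitz selection. Then $F$ has a $\gamma_kL$-Lipschitz selection, where $\gamma_k$ depends only on $k$.*

*Definable* refers to a fixed o-minimal structure on the real field [15]. The reader may take it to mean semialgebraic, with angles represented by their sines and cosines. We use three standard facts:

- First-order formulas in definable data define definable sets.
- A definable set is a finite disjoint union of definable $C^2$ submanifolds, called cells.
- The relative boundary of a definable subset of a cell has smaller dimension than the cell.

## III. Overlapping Type-II ZCBFs

### A. Safety and Robustness

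**Definition 2.** An *$i$-stall* of a controller $u$ is a closed-loop solution, on some time interval, along which $h_i$ is a negative constant. The *stall set* $\Sigma^i(u)$ is the closure in $\mathcal D$ of the states visited by $i$-stalls. An $I$-controller is *stall-free* if it has no $i$-stall for any $i\in I$. A solution on $[t_0,\infty)$ is *stuck* if $(v_1,\dots,v_N)$ is a nonzero constant vector along it.

Under a stall-free controller, violated barriers strictly increase, although their derivatives may vanish. For a single constraint, suppose that $h$ and the closed loop are analytic on $\{-b<h<0\}$. Then a stall can never end, so the LaSalle hypothesis of [1] already gives stall-freeness. This applies to the unicycle design in [1].

We call $\mathcal C$ *robustly asymptotically stable* if for all $c\in(0,1)$ and $\varepsilon>0$ there are $T,\delta>0$ with the following property. Every solution of $\dot x=f+gu+d(t)$ with $d$ measurable, $\|d\|\le\delta$ and $V(x(t_0))\le c$ satisfies, while it exists,
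$$V(x(t))\le V(x(t_0))+\varepsilon\ \ (t\ge t_0),\qquad V(x(t))\le\varepsilon\ \ (t\ge t_0+T).\tag{3}$$
For compact $\Lambda$, the sets $\{V<\varepsilon\}$ form a neighborhood base of $\mathcal C$. The next lemma is the standard LaSalle argument in the form we need.

**Lemma 1.** *Under a joint controller, each $v_i$ is nonincreasing, so the system is safe. If $\Lambda$ is compact, then $\mathcal C$ is robustly asymptotically stable if and only if no solution is stuck.*

*Proof.* By (2), $\dot v_i\le0$ wherever $v_i>0$, which gives monotonicity. A stuck solution contradicts (3).

Suppose no solution is stuck. Let $\eta=\min\{\varepsilon/3,c/2\}$, and let $Q$ be the compact set $\{\eta\le V\le c\}$. If an undisturbed solution stayed in $Q$ forever, its limit set in $(\mathbb R/\mathbb Z)\times Q$ would consist of stuck solutions. Hence every undisturbed solution from $Q$ enters $\{V<\eta\}$. By continuous dependence and compactness, it first reaches $\{V=\eta\}$ within a uniform time $T$.

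For small $\delta$, Gronwall's inequality keeps the disturbed and undisturbed values of $V$ less than $\eta$ apart until that time. A disturbed solution from $Q$ therefore enters $\{V<2\eta\}$ within time $T$, and $V$ rises by at most $\eta$ meanwhile. Applying this estimate whenever $V=2\eta$ shows that a solution which has been in $\{V\le2\eta\}$ remains in $\{V\le3\eta\}$. This proves (3). ∎

### B. Mixed-Initiative Controller for Overlapping Constraints

**Lemma 2.** *Let $H\subset\mathbb R^m$ be an affine subspace of dimension $k$, and let $\mathcal J$ be finite and nonempty. For each nonempty $J\subset\mathcal J$ with $|J|\le2^k$, let $z_J:W\to H$ be $L$-Lipschitz. Then some $\gamma_kL$-Lipschitz map $z:W\to H$ satisfies*
$$z(x)\in\operatorname{conv}\{z_J(x):J\ni j\}\quad\text{for all }x\in W,\ j\in\mathcal J.$$

*Proof.* The case $k=0$ is trivial. Otherwise, give $W\times\mathcal J$ the pseudometric $\|x-y\|$, and let $F(x,j)$ be the displayed convex hull. Any $2^k$ points involve a set $J$ of at most $2^k$ indices, and $(x,j)\mapsto z_J(x)$ is an $L$-Lipschitz selection on them. Theorem A gives a selection on $W\times\mathcal J$. It is independent of $j$, because points with the same $x$ are at distance zero. ∎

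**Theorem 1.** *A joint controller exists if and only if every nonempty $I$ with $|I|\le2^m$ has a local design. In that case, for every locally Lipschitz $u_{nom}:\mathcal X\to\mathcal U$, there is a static joint controller equal to $u_{nom}$ wherever $h_i\ge a_i$ for all $i$. It renders the system safe.*

*Proof.* A joint controller is a local design for every $I$.

Conversely, freeze time in the local designs and fix $x\in\mathcal D$. On a small ball $B$ about $x$ we have $I(y)\subset I(x)$, and the designs for all $I\subset I(x)$ with $|I|\le2^m$ are defined and Lipschitz. Apply Lemma 2 with $\mathcal J=I(x)$ and $k=m$. Since (2) and $\mathcal U$ are convex constraints, the result is an $\mathcal N$-controller on $B$. If $I(x)=\emptyset$, use any constant in $\mathcal U$.

A smooth, locally finite partition of unity combines these maps into a static joint controller $u_s$. As in [1], blend it with the nominal input:
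$$u_0=(1-\phi)u_s+\phi\,u_{nom},\qquad \phi=\prod_i\min\{1,\max\{0,h_i/a_i\}\}.\tag{4}$$
Since $\phi=0$ whenever $I(x)\neq\emptyset$, $u_0$ is a joint controller. Lemma 1 gives safety. ∎

**Remark 1.** If all the designs are static and $L$-Lipschitz on $\mathcal D$, Lemma 2 gives $u_s$ directly, with constant $\gamma_mL$ independent of $N$. For $m=1$ one may then take $u_s=\max_i\min_ju_{\{i,j\}}$.

The proof also works with $I(x)$ replaced by $\{i:h_i(x)=0\}$. Safety then follows from Brezis' theorem [16] if $\nabla h_i\ne0$ on $\{h_i=0\}$. This extends [1, Thm. 3] without a sign condition on $\alpha_i$.

### C. LaSalle's Condition for Multiple Type-II ZCBFs

The construction above does not address stalls. We now remove every stall that can be removed.

**Assumption 1.** The set $\mathcal U$ is closed, and $\mathcal X,\mathcal U,f,g,h_1,\dots,h_N$ are definable. Controllers need not be definable.

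**Theorem 2.** *Suppose Assumption 1 holds, and let $u_0$ be a static joint controller. Choose a local design $u_I$ for each nonempty $I$ with $|I|\le2^m+1$, and put*
$$\Omega^i=\bigcup_{I\ni i}\big(\Sigma^i(u_I)\cap\mathcal O^I\big),\qquad\Omega=\bigcup_i\Omega^i.$$
*Let $\varepsilon>0$, and let $\rho:\mathcal D\setminus\mathcal C\to(0,\infty)$ be continuous. Then there is a joint controller $u^*$ such that $u^*-u_0$ is $\varepsilon$-Lipschitz, vanishes on $\mathcal C$ and has norm at most $\rho$ elsewhere, and the following hold.*

1. *$\Sigma^i(u^*)\subset\Omega^i$ for every $i$. Moreover, $\Sigma^i(u^*)\subset\Sigma^i(u)$ for every joint controller $u$.*
2. *If $\Lambda$ is compact and no stuck solution of $u_0$ is contained in $\Omega$, then $\mathcal C$ is robustly asymptotically stable under $u^*$.*
3. *If $f+gu_0$ has no zero in $\mathcal D\setminus\mathcal C$, then $u^*$ can be chosen static.*

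The proof uses three lemmas, all stated under the hypotheses of the theorem.

Let $K_I(x)$ be the set of values at $x$ of static $I$-controllers defined near $x$, and let $K=K_{\mathcal N}$. These sets are convex, and
$$u_0(x)\in K(x)\subset K_I(x)=K_{I\cap I(x)}(x).$$
They can be smaller than the sets of pointwise feasible inputs. Blending with $u_0$ through a cutoff shows that every element of $K(x)$ is the value of a static joint controller.

**Lemma 3.** *For each $x\in\mathcal D$ there is $I\subset I(x)$ with $|I|\le2^m$ and $\operatorname{aff}K_I(x)=\operatorname{aff}K(x)$.*

*Proof.* It suffices to find such an $I\subset\mathcal N$. Suppose there is none. For each nonempty $I$ with $|I|\le2^m$, choose a static $I$-controller $w_I$ near $x$ with $w_I(x)\notin\operatorname{aff}K(x)$. A real vector space is not a finite union of proper subspaces. Hence some linear functional $\ell$ is constant on $K(x)$ and satisfies
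$$\ell(w_I(x)-u_0(x))\ne0\quad\text{for all these }I.$$
Call $I$ positive or negative according to this sign.

Suppose that a set $J_+$ lies in no positive $I$ and a set $J_-$ lies in no negative $I$, with $1\le|J_\pm|\le2^{m-1}$. Then $J_+\cup J_-$ has neither sign, which is impossible. Replacing $\ell$ by $-\ell$ if needed, we may therefore assume that every nonempty $J$ with $|J|\le2^{m-1}$ lies in a positive set $I_J$.

Choose $\eta>0$ and a small ball about $x$ on which $\ell(w_{I_J}-u_0)\ge\eta$ for all $J$. On this ball define
$$z_J=\eta\,\frac{w_{I_J}-u_0}{\ell(w_{I_J}-u_0)}.$$
Each $z_J$ is Lipschitz with values in the hyperplane $\{\ell=\eta\}$, and $u_0+z_J$ is a $J$-controller by convexity. Lemma 2 with $k=m-1$ gives a map $z$ such that $u_0+z$ is an $\mathcal N$-controller on the ball and $\ell(z)=\eta$. Thus $\ell$ is not constant on $K(x)$, a contradiction. ∎

The states at which no joint controller increases the violated barrier $h_i$ to first order form the set
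$$Z_i=\{x\in\mathcal D:\ h_i(x)<0,\ \ L_fh_i(x)+L_gh_i(x)w=0\ \ \forall w\in K(x)\}.$$
Call a $C^2$ submanifold $M\subset\mathcal D$ *trapping* if
$$f(x)+g(x)K(x)\subset T_xM\tag{5}$$
at every $x\in M$, and *escapable* if (5) holds at no $x\in M$.

**Lemma 4.** *Each $Z_i$ is a finite union of trapping and escapable manifolds.*

*Proof.* We first show that the graph of $K$ is definable. Let $S(y)$ be the closed convex set of inputs in $\mathcal U$ satisfying (2) at $y$ for $I=\mathcal N$. We claim that $w\in K(x)$ if and only if there are a ball $B\subset\mathcal D$ about $x$ and $L>0$ with the following property: for all $y_1,\dots,y_{2^m}\in B$ there are $w_\nu\in S(y_\nu)$ such that
$$\|w_\nu-w_\mu\|\le L\|y_\nu-y_\mu\|,\qquad\|w_\nu-w\|\le L\|y_\nu-x\|\quad\text{for all }\nu,\mu.$$
Necessity is clear. For sufficiency, apply Theorem A to $F(y)=\{w'\in S(y):\|w'-w\|\le L\|y-x\|\}$ and note that $F(x)=\{w\}$. The criterion is a first-order formula, so $K$ and $Z_i$ are definable.

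We now decompose any definable subset of $\mathcal D$ by induction on its dimension. Split it into $C^2$ cells. In a cell $M$, the set $P$ where (5) holds is definable. The interior of $P$ in $M$ is trapping, and the interior of $M\setminus P$ in $M$ is escapable. The remainder is the relative boundary of $P$, which has lower dimension. ∎

**Lemma 5.** *Every trapping manifold $M\subset Z_i$ is contained in $\Omega^i$.*

*Proof.* Each function $\dim K_J$ is lower semicontinuous, because affinely independent values of controllers remain so nearby. In any nonempty open subset of $M$, choose $x$ maximizing $\sum_{J\subset\mathcal N}\dim K_J$. All these dimensions are then constant on a neighborhood $M'$ of $x$ in $M$.

Lemma 3 gives $J\subset I(x)$ with $|J|\le2^m$ and $\dim K_J(x)=\dim K(x)$. It follows that $\operatorname{aff}K_J=\operatorname{aff}K$ throughout $M'$.

Let $I=J\cup\{i\}$. Then $x\in\mathcal O^I$, so $u_I$ is defined near $x$. For $y\in M'$ near $x$ and all $t$,
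$$u_I(t,y)\in K_J(y)\subset\operatorname{aff}K(y).$$
Both tangency to $M$ and the equation defining $Z_i$ are affine conditions on the input. Hence $f+gu_I$ is tangent to $M$ near $x$ and gives $\dot h_i=0$ there. Its solution from $x$ stays in $M$ for a short time and is an $i$-stall, so $x\in\Omega^i$. Such points are dense in $M$, and $\Omega^i$ is closed in $\mathcal D$. ∎

*Proof of Theorem 2.*

**Step 1: a family of corrections.** Let $Y=(\mathbb R/\mathbb Z)\times(\mathcal D\setminus\mathcal C)$, with time regarded as a state. In case 3, take instead $Y=\mathcal D\setminus\mathcal C$, and decrease $\rho$ so that $\|g\|\rho<\|f+gu_0\|$. Write $r=\dim Y$.

Choose a sequence $(w_p)$ that is dense among the static joint controllers for locally uniform convergence. Then $\{w_p(x)\}$ is dense in $K(x)$ for every $x$. Let $(B_q)$ be a countable base of relatively compact coordinate balls of $Y$. For $k=(p,q)$, take a smooth function $\chi_k\ge0$ that is positive exactly on $B_q$. Put $\Delta_k=\chi_k(w_p-u_0)$, extended by zero.

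Scale the $\chi_k$ so that $\sum\chi_k\le1$ and $\sum\|\Delta_k\|\le\rho$ pointwise, and so that the supremum norms and Lipschitz constants of the $\Delta_k$ sum to at most $\varepsilon$. For $c=(c_k)\in[0,1]^{\mathbb N}$, define
$$u_c=u_0+\sum_kc_k\Delta_k.$$
Pointwise, this is a countable convex combination of elements of the closed convex set $S(x)$. So $u_c$ is a joint controller with the required bounds. Its closed-loop field has no zero on $Y$. We give the parameters $c$ the product Lebesgue measure.

**Step 2: for almost every $c$, all $i$-stalls lie in $Z_i$.** Almost surely every $c_k$ is positive. If $h_i(x)<0$ and $x\notin Z_i$, some $w_p$ gives $\dot h_i>0$ at $x$. It has positive weight in $u_c$, and all other terms give $\dot h_i\ge0$. Hence $\dot h_i>0$ at $x$ under $u_c$.

**Step 3: for almost every $c$, no solution spends a time interval in an escapable manifold from Lemma 4.** Cover each such manifold $M$ by countably many open sets on which it is the common zero set of $C^2$ functions with independent gradients.

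Suppose a solution $y(t)\in Y$ of the closed loop under $u_c$ has its state in $M$ on an interval, and let $x$ be its state at an interior time. Since (5) fails, one of the defining functions $\psi$ satisfies $L_f\psi+L_g\psi\,w\ne0$ at $x$ for some $w\in K(x)$. The same expression vanishes at the input supplied by $u_c$, which also lies in $K(x)$. Thus $w\mapsto L_g\psi(x)w$ is not constant on $K(x)$. For some $p$, the field $G=g(w_p-u_0)$ therefore has $L_G\psi(x)\ne0$.

Let $W\subset Y$ be the open set where $\psi$ is defined and $L_G\psi\ne0$. On a short subinterval, $y$ is injective and lies in $W$. Measuring time from the start of this subinterval, choose rational times $0<t_1<\dots<t_{r+1}$ in it. Choose $k_j=(p,q_j)$ so that $B_{q_j}$ contains $y(t_j)$ and none of the other points $y(t_l)$. Then
$$y([0,t_{r+1}])\subset W\cap\{\psi=0\},\qquad \det\big[\chi_{k_j}(y(t_l))\big]_{l,j}\ne0.\tag{6}$$

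There are countably many choices of $\psi$, $p$, $(t_l)$ and $(k_j)$. Fix one, and let $E$ be the set of $c$ for which some solution satisfies (6). It suffices to show that $E$ is null. By continuous dependence, the pairs $(c,y(0))$ satisfying (6) form a locally closed subset of $[0,1]^{\mathbb N}\times Y$. So $E$ is $\sigma$-compact, hence measurable.

Fix all parameters except $\bar c=(c_{k_1},\dots,c_{k_{r+1}})$. The closed-loop field on $Y$ is $F+(\sum_jc_{k_j}\chi_{k_j})G$, where $F$ does not depend on $\bar c$. Differentiating $\psi=0$ along a solution satisfying (6) gives
$$\sum_jc_{k_j}\chi_{k_j}(y(t))=\Gamma(y(t)),\qquad\Gamma:=-\frac{L_F\psi}{L_G\psi}.\tag{7}$$
Consequently, $y$ solves $\dot y=F+\Gamma G$. This equation is locally Lipschitz on $W$ and does not involve $\bar c$. If $\Theta_t$ is its flow, evaluating (7) at the times $t_l$ yields
$$\bar c=\big[\chi_{k_j}(\Theta_{t_l}y(0))\big]_{l,j}^{-1}\,\big(\Gamma(\Theta_{t_l}y(0))\big)_l .$$
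The right side is a locally Lipschitz function of $y(0)$ on an open subset of the $r$-dimensional manifold $Y$. Its image is null in $\mathbb R^{r+1}$. By Fubini's theorem, $E$ is null.

**Step 4: statements 1 and 3.** Let $u^*=u_c$ for a parameter $c$ satisfying Steps 2 and 3. An $i$-stall of $u^*$ lies in $Z_i$, which is a finite union of $\sigma$-compact manifolds. By Baire's theorem, every time subinterval contains a smaller one spent in a single manifold. By Step 3, that manifold is trapping. Lemma 5 puts the stall in $\Omega^i$ at a dense set of times, and hence at all times. Thus $\Sigma^i(u^*)\subset\Omega^i$.

This argument applies to the same $u^*$ for every choice of the designs $u_I$. Taking all of them equal to a joint controller $u$ gives $\Sigma^i(u^*)\subset\Sigma^i(u)$. In case 3, $u^*$ is static by construction.

**Step 5: statement 2.** For $j\ge3$, let $Q_j=\Omega\cap\{1/j\le V\le1-1/j\}$, a compact set. There is $\delta_j>0$ such that no stuck solution in $Q_j$ is generated by an input that stays within $\delta_j$ of $u_0(x(t))$. Otherwise, the Arzelà–Ascoli theorem would produce a stuck solution of $u_0$ in $Q_j$.

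Let $j(s)$ be the least $j\geq 3$ with $s\in[1/j,1-1/j]$. This function is locally bounded on $(0,1)$. Before Step 1, we may therefore decrease $\rho$, keeping it positive and continuous, so that $\rho(x)\le\delta_{j(V(x))}$.

A stuck solution of $u^*$ is an $i$-stall for some $i$, so it lies in $\Omega$. It also lies in a single level set of $V$, which contradicts the choice of $\rho$. Lemma 1 completes the proof. ∎

**Corollary 1.** *Under Assumption 1, a stall-free joint controller exists if and only if every nonempty $I$ with $|I|\le2^m+1$ has a stall-free local design. It can be chosen to agree with (4) on $\mathcal C$. If $\Lambda$ is compact, it makes $\mathcal C$ robustly asymptotically stable.*

*Proof.* Necessity follows by restriction. For sufficiency, take $u_0$ from Theorem 1 and apply Theorem 2 with $\Omega=\emptyset$. ∎

### D. Sharpness

**Theorem 3.** *For every $m\ge1$ there are polynomial systems with $\mathcal U=[-1,1]^m$, whose barriers are distinct state coordinates, with the following properties.*

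1. *There are $2^m$ barriers and every proper subfamily has a static, polynomial, stall-free controller on $\mathcal D$. Yet no continuous feedback $u(t,x)$ is safe. For $m\ge2$, the conventional inequalities $\dot h_i\ge-h_i$ are nevertheless jointly feasible in $\mathcal U$ at every state.*
2. *There are $2^m+1$ barriers, every proper subfamily has such a controller, and a joint controller exists. Yet every joint controller has equilibria outside $\mathcal C$ and arbitrarily close to it.*

*Proof.* Index the states $y_\lambda\in(-1,1)$ by the words $\lambda\in\{+,-\}^m$. Take $h_\lambda=y_\lambda$, and let all widths be $1/2$. For a word $\sigma$ of length $l<m$, let
$$e_\sigma=\tfrac12\prod_{\lambda\text{ not beginning with }\sigma}y_\lambda^2\ \in[0,\tfrac12],$$
so that $e_\emptyset=1/2$. Fix $\kappa\in\{0,1\}$ and define recursively
$$R_\emptyset=-\kappa,\qquad R_{\sigma\pm}=\pm u_{l+1}+e_\sigma R_\sigma+\sum_{|\tau|=l,\ \tau\ne\sigma}e_\tau .$$
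The system is $\dot y_\lambda=-y_\lambda+R_\lambda(y,u)$, which is affine in $u$.

*Omitting one constraint $\mu$.* Write $\mu|l$ for the prefix of $\mu$ of length $l$, and set $u^\mu_{l+1}=-\mu_{l+1}e_{\mu|l}$. We claim that $R_\sigma\ge-1$ for the prefixes of $\mu$, and $R_\sigma\ge0$ for all other words. This follows by induction on the length:

- If $\sigma=\mu|l$, its extension along $\mu$ has value at least $-2e_\sigma\ge-1$. Its other extension has value at least $e_\sigma-e_\sigma=0$.
- If $\sigma\ne\mu|l$, the sum contains $e_{\mu|l}=|u^\mu_{l+1}|$, so both extensions have nonnegative value.

Hence $\dot h_\lambda\ge-h_\lambda$ for all $\lambda\ne\mu$, and $u^\mu$ is stall-free for this subfamily. For $m\ge2$ we have $m+1\le2^m-1$, so Helly's theorem gives joint pointwise feasibility.

*Keeping all constraints.* Let $u(y)$ be continuous on $\{y\ge0\}$, with $R_\lambda\ge0$ on each face $\{y\geq 0,\ y_\lambda=0\}$. Any continuous safe feedback has this property at the initial time. Let $E_\sigma$ be the set of $y\ge0$ with $y_\lambda=0$ for all $\lambda$ beginning with $\sigma$.

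We show by downward induction that $R_\sigma\ge0$ on $E_\sigma$. On this set, $e_\tau=0$ for every other word $\tau$ of the same length. Therefore
$$0\le R_{\sigma+}+R_{\sigma-}=2e_\sigma R_\sigma .$$
Since $e_\sigma>0$ on a dense subset of $E_\sigma$, continuity gives the claim. At the empty word it reads $-\kappa\ge0$. Taking $\kappa=1$ proves statement 1.

For statement 2, take $\kappa=0$. At $y=0$, the inequalities just proved read $\pm u_l\ge0$ for every $l$, so $u(0)=0$. Add two real states and one barrier:
$$\dot z=u_1,\qquad\dot s=-z^2s,\qquad h_0=s.$$
Under $u^\mu$ we have $\dot z=\pm1/2$, so $h_0$ has no stall. The input $u=0$ is a joint controller, and it is stall-free for the subfamily omitting $h_0$. But every joint controller vanishes at $y=0$, by the argument above with $(t,z,s)$ fixed. So every state $(0,0,s)$ with $-1/2<s<0$ is an equilibrium. ∎

The next two examples show that two other features of Corollary 1 are needed, however large the groups are allowed to be.

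**Example 1 (time dependence).** Let $n_1,\dots,n_k$, with $k\ge5$, be equally spaced unit vectors in the plane. For $p,z,u\in\mathbb R^2$, consider
$$\dot p=u,\quad\dot z=u,\quad\dot s=-\|z\|^2s,\qquad h_0=s,\quad h_j=1-n_j^\top p,$$
with all widths equal to $\sec(2\pi/k)-1$.

The controller $u=-p$ is stall-free for the subfamily omitting $h_0$. To omit $h_j$ instead, use $u=\sec(2\pi/k)n_j-p$. It gives $\dot h_l\ge-h_l$ for $l\ne0,j$. It has no zero in $\mathcal D$, so $z$ cannot remain zero and $h_0$ has no stall.

Now let $u$ be any static joint controller, and fix a small $s<0$. The field $p\mapsto u(p,0,s)$ points weakly into the polygon $\{h_1,\dots,h_k\ge0\}$, so it has a zero by Brouwer's theorem (compare [17]). This zero is an equilibrium outside $\mathcal C$. Hence the controller of Corollary 1 cannot be static.

**Example 2 (eventual recovery).** Let $\chi_1,\dots,\chi_N:S^1\to[0,1]$ be nonzero semialgebraic Lipschitz functions with disjoint supports. With $\mathcal U=[-1,1]$, consider
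$$\dot\theta=1,\qquad\dot y_i=-y_i\Big(\sum_j\chi_j(\theta)-N\chi_i(\theta)\Big)u,\qquad h_i=1-y_i^2.$$
Here $\Lambda$ is compact and $u=0$ is a joint controller. The feedback $u=\chi_j(\theta)$ gives $\dot h_i=2y_i^2\chi_j^2$ for all $i\ne j$. Thus every proper subfamily has a controller under which its violated barriers increase during each revolution.

However, $\prod_iy_i$ is conserved under every input. Solutions with $\prod_iy_i>1$ therefore never approach $\mathcal C$. So "stall-free" cannot be weakened to "every stall ends" in Corollary 1.

## IV. Application to Unicycle Dynamics

Consider
$$\dot z=u_p(\cos\theta,\sin\theta),\qquad\dot\theta=u_d,\qquad|u_p|\le\bar u_p,\quad|u_d|\le\bar u_d,$$
where $\bar u_p,\bar u_d>0$. Let the barriers $h_j(z)$ have locally Lipschitz gradients, and put $\beta_j=\nabla h_j^\top(\cos\theta,\sin\theta)$, so that $\dot h_j=\beta_ju_p$. This includes the ellipses of [1], which may now intersect.

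Where two violated constraints have $\beta_i\beta_j<0$, condition (2) forces $u_p=0$. Stalls are then unavoidable, which is why Theorem 2 allows $\Omega\ne\emptyset$. The vehicle can leave these states by turning in place, and a suitable controller can be written explicitly:
$$P^\pm=\min\Big\{\bar u_p,\ \min_j\max\{0,h_j,\pm\beta_j\}\Big\},\qquad u_s=(P^+-P^-,\ \bar u_d).\tag{8}$$

**Proposition 1.** *For arbitrary overlaps, (4) with (8) is a static joint controller, and hence safe. Suppose also that $\Lambda$ is compact and that $0\notin\operatorname{conv}\{\nabla h_j:j\in I(x)\}$ for all $x\in\mathcal C\cap\Lambda$. Then, after the $b_i$ are decreased if necessary, $\mathcal C$ is robustly asymptotically stable.*

*Proof.* The map $u_s$ is locally Lipschitz and satisfies the input bounds. If $h_j\le0$, then $u_0=u_s$ and $0\le P^\pm\le\max\{0,\pm\beta_j\}$. Hence $\beta_ju_p\ge0$, with equality only if $u_p=0$. This proves (2).

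By separation, each $x\in\mathcal C\cap\Lambda$ admits a direction $e$ with $\nabla h_j^\top e>0$ for all $j\in I(x)$. The same direction works near $x$. By compactness, such a direction exists at every point of $\mathcal D\setminus\mathcal C$ once the $b_i$ are small.

Along a stuck solution, $u_p\equiv0$. The position is therefore fixed while the heading turns at rate $\bar u_d$. When the heading reaches $e$, we have $P^+>0$ and $P^-=0$, a contradiction. Lemma 1 applies. ∎

## V. Conclusion

For convex input sets, the disjointness assumption of [1] can be replaced by a necessary and sufficient condition on groups of $2^m$ constraints. For definable data and closed input sets, groups of $2^m+1$ constraints locate all unavoidable stalls, and a small periodic correction removes the others. Both numbers are optimal. We have not shown that definability is necessary, and computing the correction efficiently remains open.
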